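# DONSKER CLASSES OF SETS FOR UNBOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

The closed convex subsets of the plane are shown to be Donsker for every square integrable density of bounded support, although the entropy integral may diverge. Conversely, a density on a convex body that is not square integrable has a rearrangement on that body for which they are not Donsker. Subgraphs of functions in a Hölder ball of order $\alpha>m$ on $[0,1]^m$ obey the same criterion with exponent $\alpha/(\alpha-m)$. The proof chains along independent copies of the maximizer of a Gaussian process.

*AMS subject classifications.* 60F17, 60G15, 52A10.
*Key words and phrases.* Convex set, Donsker class, empirical central limit theorem, rearrangement, smooth boundary, white noise.

**1. A general result.** Let $P$ be a probability measure on $\mathbb R^d$ with Lebesgue density $p$, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ be the empirical process of $n$ independent observations from $P$. A class $\mathscr F\subset L_2(P)$ is pre-Gaussian if it indexes a tight Brownian bridge $\mathbb G$, and Donsker if in addition $\mathbb G_n$ converges in law to $\mathbb G$ in $l^\infty(\mathscr F)$. We identify sets with their indicators. We write $\|\cdot\|_{\mathscr F}$ for the supremum norm over $\mathscr F$, $|B|$ for Lebesgue measure and $\|\cdot\|_q$ for the Lebesgue $L_q$-norm.

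The class $\mathscr C$ of closed convex subsets of $\mathbb R^2$ is Donsker if $p$ is bounded and has bounded support [Bolthausen (1978), Dudley (1978)]. Van der Vaart (1996, Corollary 4.1) allowed unbounded supports, provided that $\sum_j(\sup_{\mathscr X_j}p)^{1/2}<\infty$ for a partition of the plane into congruent squares $\mathscr X_j$. We ask which norm of $p$ really belongs in this series. The answer is the $L_2$-norm. For a universal constant $\kappa$, every $n$ and every $P$ concentrated on a convex body $K$, we prove

$$
\mathrm E^*\|\mathbb G_n\|_{\mathscr C}\le\kappa\Big(|K|\int_Kp^2\Big)^{1/4}.\tag{1}
$$

Both sides are affine invariant. Moreover, every $p$ has a rearrangement on $K$ for which (1) is sharp up to a universal factor as $n\to\infty$.

The earlier results rest on bracketing entropy, as do the more recent maximal inequalities for classes of sets of Han (2021) and Kur, Dagan and Rakhlin (2019). Combined with Hölder's inequality, bracketing handles densities in $L_s(K)$ for $s>2$. It cannot give (1), because for $p\in L_2(K)$ even the entropy integral without bracketing may be infinite (Section 4). As far as we know, the endpoint has not been treated before.

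The main work concerns Gaussian processes; the passage to $\mathbb G_n$ is made in the Appendix. For integrable $h\ge0$ put $h(B)=\int_Bh$, and let $W=W_h$ be the white noise with $\mathrm EW(B)W(B')=h(B\cap B')$. For a class of sets $\mathscr G$, let $w(\mathscr G,h)$ be the supremum of $\mathrm E\max_{C\in\mathscr G_0}W_h(C)$ over finite $\mathscr G_0\subset\mathscr G$.

Fix an integer $m\ge1$ and a real $\alpha>m$. Let $k\ge1$ be the largest integer less than $\alpha$, and set

$$
d=m+1,\qquad q=\frac{\alpha}{\alpha-m},\qquad\gamma=1-\frac1{2q},\qquad\theta=\frac m{m+\alpha}=\frac{q-1}{2q-1}.
$$

For a half-open dyadic cube $I\subset[0,1)^m$ with side $\delta_I$ and lower corner $x_I$, let $\Lambda_I$ be the lattice of polynomials

$$
Q(x)=\sum_{|\beta|\le k}n_\beta\,\delta_I^{\alpha-|\beta|}(x-x_I)^\beta,\qquad n_\beta\in\mathbb Z.
$$

Given a constant $A\ge1$, a *plate* with *base* $I_T=I$ is a set

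$$
T=T(I,Q)=\{(x,y):x\in I,\ |y-Q(x)|\le A\delta_I^\alpha\},\qquad Q\in\Lambda_I.
$$

Unless stated otherwise, constants implied by $\lesssim$ and $\asymp$ depend only on $m$, $\alpha$ and $A$. Thus $|T|^\theta\asymp|I_T|$.

The following theorem bounds the total that can be collected from a random family of plates which has, on average, at most one member above each point. Plates of all sizes may occur, and the number of scales does not enter the bound.

THEOREM 1.1. *Let $0\le h\in L_q(\mathbb R^d)$ and $r\ge1$. For each plate $T$ let $\xi_T$ be a random variable and $\Omega_T$ an event, all on one probability space and arbitrarily dependent. Suppose that*

(i) $\Pr(\xi_T>u\,h(T)^{1/2})\le4r^2e^{-u^2/2}$ *for all $T$ and $u>0$;*

(ii) $\Pr(\Omega_T)\le1/r$ *for all $T$;*

(iii) $\sum_{T:x\in I_T}\Pr(\Omega_T)\le1$ *for all $x$.*

*Put $\lambda=\sum_T|I_T|\Pr(\Omega_T)$, so that $\lambda\le1$. Then, for some $\varepsilon=\varepsilon(m,\alpha)>0$,*

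$$
\mathrm E\sum_T\xi_T^+1_{\Omega_T}\lesssim r^{-\varepsilon}\lambda^\gamma\|h\|_q^{1/2}.
$$

We first show that distinct plates overlap less than their bases do. The argument is a multiscale form of the $L_2$ method of Córdoba (1977) for the Kakeya maximal function.

LEMMA 1.2. *There is $\eta=\eta(m,\alpha)>0$ with the following property. If $\mathscr T$ is a set of plates such that every $x$ lies in $I_T$ for at most $N$ members $T$, and $h\ge0$, then*

$$
\sum_{T\in\mathscr T}|T|^{1-q}h(T)^q\lesssim N^{1-\eta}\|h\|_q^q.
$$

PROOF. We may take $\mathscr T$ finite and $N\ge1$. For $i\ge0$ call $(T,T')\in\mathscr T^2$ an $i$-pair if $I_{T'}\subset I_T$ and the sides of these cubes have ratio $2^{-i}$. Summing over $i$-pairs with $T$ fixed gives

$$
\sum_{T'}|T\cap T'|\le\sum_{T'}|T'|\le N2^{-i\alpha}|T|.\tag{2}
$$

Now fix $T'=T(I',Q')$. The plates $T=T(I,Q)$ that form an $i$-pair with it have a common base $I$, so there are at most $N$ of them. The set $T_0=\{(x,y):x\in I,\ |y-Q'(x)|\le A\delta_I^\alpha\}$ contains $T'$ and has measure $2^{i(m+\alpha)}|T'|$.

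Let $\nu$ be the dimension of the space of polynomials of degree at most $k$, and let $R\ge1$. By rescaling and equivalence of norms on this space, the number of $Q\in\Lambda_I$ with $\sup_I|Q-Q'|\le R\delta_I^\alpha$ is $\lesssim R^\nu$. For the other $Q$ we use the inequality of Brudnyi and Ganzburg (1973):

$$
\sup_I|Q-Q'|\le(4m|I|/|B|)^k\sup_B|Q-Q'|\qquad(B\subset I,\ |B|>0).
$$

Taking $B=\{x\in I:|Q-Q'|\le2A\delta_I^\alpha\}$ shows that $|T\cap T_0|\lesssim R^{-1/k}|T_0|$. With $R=N^{1/(2\nu)}$ and $\tau=1/(2k\nu)$ we obtain

$$
\sum_T|T\cap T'|\lesssim(R^\nu+NR^{-1/k})|T_0|\lesssim N^{1-\tau}2^{i(m+\alpha)}|T'|.
$$

The same sum is at most $N|T'|$. The geometric mean of the two bounds is

$$
\sum_T|T\cap T'|\lesssim N^{1-\tau/2}2^{i(m+\alpha)/2}|T'|.\tag{3}
$$

By (2), (3) and the Cauchy–Schwarz inequality, for any numbers $c_T$,

$$
\sum_{i\text{-pairs}}|c_Tc_{T'}|\,|T\cap T'|\lesssim N^{1-\tau/4}2^{-i(\alpha-m)/4}\sum_T|c_T|^2|T|.
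$$

Intersecting plates have nested bases, and $\alpha>m$. Summation over $i$ therefore gives $\|\sum c_T1_T\|_2^2\lesssim N^{1-\tau/4}\sum|c_T|^2|T|$.

Consider the operator $h\mapsto(h(T)/|T|)_T$ from $L_s(\mathbb R^d)$ to $l_s(\mathscr T)$ with weights $|T|$. By duality and the last estimate, its norm for $s=2$ is $\lesssim N^{1/2-\tau/8}$. Its norm is at most $N$ for $s=1$ and at most $1$ for $s=\infty$. Since $1<q<\infty$, the Riesz–Thorin theorem gives a norm $\lesssim N^{(1-\eta)/q}$ for $s=q$, with $\eta>0$. □

PROOF OF THEOREM 1.1. Write $\pi_T=\Pr(\Omega_T)$ and discard the plates with $\pi_T=0$. By (i), and because $r\le1/\pi_T$,

$$
\mathrm E\xi_T^+1_{\Omega_T}\le h(T)^{1/2}\int_0^\infty\min(\pi_T,4r^2e^{-u^2/2})\,du\lesssim h(T)^{1/2}\pi_T\sqrt{\log(2/\pi_T)}.
$$

For $i\ge0$ let $\mathscr T_i=\{T:2^{-i-1}<\pi_T\le2^{-i}\}$. By (ii) this set is empty unless $2^{i+1}>r$. By (iii) it satisfies the hypothesis of the lemma with $N=2^{i+1}$.

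Put $e_T=|T|^{1-q}h(T)^q$. Then $h(T)^{1/2}=|T|^{\theta\gamma}e_T^{1/(2q)}\asymp|I_T|^\gamma e_T^{1/(2q)}$. Hölder's inequality and the lemma yield

$$
\sum_{T\in\mathscr T_i}\pi_Th(T)^{1/2}\lesssim\lambda^\gamma\Big(2^{-i}\sum_{T\in\mathscr T_i}e_T\Big)^{1/(2q)}\lesssim\lambda^\gamma2^{-i\eta/(2q)}\|h\|_q^{1/2}.
$$

Multiply by $\sqrt{i+1}$ and sum over the $i$ with $2^{i+1}>r$. The theorem follows with $\varepsilon=\eta/(4q)$. □

**2. Sets with smooth boundaries.** Let $\mathscr H$ consist of the functions on $[0,1]^m$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1, and whose derivatives of order $k$ are Hölder continuous with exponent $\alpha-k$ and constant 1. Put

$$
S(f)=\{(x,y)\in[0,1)^m\times\mathbb R:y\le f(x)\},\qquad\mathscr S=\{S(f):f\in\mathscr H\},
$$

and write $W_I(f)=W(S(f)\cap(I\times\mathbb R))$.

THEOREM 2.1. *If $\alpha>m$, then $w(\mathscr S,h)\lesssim\|h\|_q^{1/2}$ for every nonnegative $h\in L_1\cap L_q$.*

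Ordinary chaining changes the approximation to $f$ at every scale. We instead approximate the maximizer of the process, on each cube, by the first of a sequence of independent copies that stays close to it. This copy changes only rarely as the cube shrinks.

Working with the law of the maximizer goes back to Fernique (1976). Choosing the first close point in a random order, and counting changes by a harmonic sum, are devices from the random partitions of Calinescu, Karloff and Rabani (2004) and Fakcharoenphol, Rao and Talwar (2004).

PROOF. Let $Q_If\in\Lambda_I$ be the Taylor polynomial of degree $k$ of $f$ at $x_I$, with the coefficient of $(x-x_I)^\beta$ rounded down to a multiple of $\delta_I^{\alpha-|\beta|}$. On a dyadic cube $J\supset I$, each rounding contributes an error of at most $\delta_I^{\alpha-|\beta|}\delta_J^{|\beta|}\le\delta_J^\alpha$. By Taylor's theorem there is thus $c_0=c_0(m,\alpha)\ge1$ such that

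$$
\sup_J|f-Q_If|\le c_0\delta_J^\alpha\qquad(f\in\mathscr H,\ J\supset I).\tag{4}
$$

We use plates with $A=c_0(1+2^{\alpha+1})$.

For $f,g\in\mathscr H$ say that $g$ *follows $f$ on $I$* if $\sup_J|f-g|\le2c_0\delta_J^\alpha$ for every dyadic cube $J\supset I$, including $I$ itself. This always holds for $I=[0,1)^m$. If it holds on $I$, then it holds on the parent $\hat I$ of $I$. By (4), it holds whenever $Q_If=Q_Ig$.

Fix a finite $\mathscr H_0\subset\mathscr H$, and let $f_0$ maximize $W(S(f))$ over $\mathscr H_0$, with ties broken in a fixed order. Let $f_1,f_2,\dots$ be i.i.d. with the law of $f_0$ and independent of $W$. Define

$$
a(I)=\min\{a\ge1:f_a\text{ follows }f_0\text{ on }I\}.
$$

This is almost surely finite, since some $f_a$ equals $f_0$. Also $a([0,1)^m)=1$ and $a(\hat I)\le a(I)$. Set

$$
V_j=\sum_{\delta_I=2^{-j}}W_I(f_{a(I)}).
$$

Then $V_0=W(S(f_1))$ has mean zero.

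We claim that $V_j\to W(S(f_0))$ in mean. For $f$ in the support of the law of $f_0$, let $V_j^f$ be defined like $V_j$, with the fixed function $f$ in place of $f_0$. Given $f_1,f_2,\dots$, the variable $V_j^f-W(S(f))$ is centered normal. Its variance is at most $h(\{|y-f(x)|\le2c_02^{-j\alpha}\})$, which tends to zero. The claim follows because $|V_j-W(S(f_0))|$ is bounded by the finite sum $\sum_f|V_j^f-W(S(f))|$. Telescoping now gives

$$
\mathrm EW(S(f_0))\le\mathrm E\sum_{I\ne[0,1)^m}\big(W_I(f_{a(I)})-W_I(f_{a(\hat I)})\big)^+.\tag{5}
$$

For $r=1,2,4,\dots$ and $T=T(I,Q)$ define

$$
\Omega_{T,r}=\{Q_If_0=Q,\ a(\hat I)<a(I),\ r<a(I)\le2r\},
$$

taking this event to be empty if $I=[0,1)^m$. Let $\xi_{T,r}$ be the maximum of $W_I(f_a)-W_I(f_b)$ over those $1\le a,b\le2r$ for which both graphs over $I$ lie in $T$. If there are none, set $\xi_{T,r}=0$.

On $\Omega_{T,r}$ both $f_{a(I)}$ and $f_{a(\hat I)}$ follow $f_0$ on $\hat I$. By (4) and the choice of $A$, their graphs over $I$ lie in $T$. Hence the right side of (5) is at most

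$$
\sum_r\mathrm E\sum_T\xi_{T,r}^+1_{\Omega_{T,r}}.\tag{6}
$$

We verify the conditions of Theorem 1.1 for each $r$.

Given $f_1,f_2,\dots$, the variable $\xi_{T,r}$ is a maximum of at most $4r^2$ centered normal variables with variances at most $h(T)$. This gives (i).

On $\Omega_{T,r}$ we have $Q_If_0=Q$ and $Q_If_a\ne Q$ for $1\le a\le r$. With $t=\Pr(Q_If_0=Q)$, it follows that $\Pr(\Omega_{T,r})\le t(1-t)^r\le1/r$. This gives (ii).

For (iii), fix $x$ and let $I_j$ be the dyadic cube of side $2^{-j}$ containing $x$. The sequence $a(I_j)$ is nondecreasing. So $\sum_{T:x\in I_T}1_{\Omega_{T,r}}$ is at most the number of values in $(r,2r]$ that this sequence takes. Let $d_a\in\{0,1,\dots,\infty\}$ be the supremum of the $j$ for which $f_a$ follows $f_0$ on $I_j$. If the value $a$ is taken, then $d_a>d_b$ for all $1\le b<a$. Given $f_0$, the variables $d_1,d_2,\dots$ are i.i.d., so this has probability at most $1/a$. Finally, $\sum_{r<a\le2r}1/a\le1$.

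By Theorem 1.1, the expression (6) is $\lesssim\sum_rr^{-\varepsilon}\|h\|_q^{1/2}$. The series converges because $r$ runs through the powers of 2. □

The $\varepsilon$-entropy of $\mathscr H$ for the uniform norm is $O(\varepsilon^{-m/\alpha})$ [Kolmogorov and Tikhomirov (1961)], and $m/\alpha=1-1/q$. Theorem A.2 of the Appendix therefore applies and gives the following.

COROLLARY 2.2. *Let $\alpha>m$ and let $P$ be concentrated on $[0,1)^m\times[-1,1]$, with $p\in L_q$ for $q=\alpha/(\alpha-m)$. Then $\mathscr S$ is $P$-Donsker and $\mathrm E^*\|\mathbb G_n\|_{\mathscr S}\lesssim\|p\|_q^{1/2}$ for every $n$.*

For bounded densities, the Donsker property of sets with smooth boundaries is in Dudley (1978). The bracketing argument extends to $p\in L_s$ for $s>q$. We show in Section 4 that the exponent $q$ cannot be lowered.

**3. Convex sets in the plane.** In this section $m=1$ and $\alpha=q=2$, so that $\gamma=3/4$. A convex curve need not have bounded curvature. We remove the large values of the curvature by a Calderón–Zygmund decomposition, and control the corrections by a second application of Theorem 1.1.

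THEOREM 3.1. *If $0\le h\in L_2$ vanishes outside $[0,1]^2$, then $w(\mathscr C,h)\lesssim\|h\|_2^{1/2}$.*

PROOF. Let $\mathscr V$ be the class of convex functions on $[0,1]$ that are bounded by 2 in absolute value and have Lipschitz constant at most 1. We first prove

$$
w(\{S(f):f\in\mathscr V\},h)\lesssim\|h\|_2^{1/2}.\tag{7}
$$

By uniform approximation with Bernstein polynomials, it suffices to consider a finite set $\mathscr V_0\subset\mathscr V$ of smooth functions. Let $f_0$ maximize $W(S(f))$ over $\mathscr V_0$.

Each $f\in\mathscr V_0$ has $f''\ge0$ and $\int f''\le2$. For integers $s\ge1$, let $\mathscr J_s(f)$ be the family of maximal dyadic intervals on which the average of $f''$ exceeds $2^s$. These intervals are disjoint and have total length at most $2^{1-s}$. On each of them the average is at most $2^{s+1}$, and outside their union $f''\le2^s$ almost everywhere. Every member of $\mathscr J_{s+1}(f)$ lies in a member of $\mathscr J_s(f)$.

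Let $R_sf$ have the same value and derivative at 0 as $f$. Define its second derivative by replacing $f''$, on each $I\in\mathscr J_s(f)$, by its orthogonal projection in $L_2(I)$ onto the affine functions. The kernel of this projection is bounded by $4/|I|$, so

$$
|(R_sf)''|\le2^{s+3}\quad\text{a.e.}
$$

The change in the second derivative is orthogonal to the affine functions on each $I$. Hence $R_sf$ and $(R_sf)'$ agree with $f$ and $f'$ outside the interiors of these intervals. For large $s$ we have $R_sf=f$ for all $f\in\mathscr V_0$. Thus

$$
W(S(f_0))=W(S(R_1f_0))+\sum_{s\ge1}\Delta_s,\qquad\Delta_s=W(S(R_{s+1}f_0))-W(S(R_sf_0)).
$$

The map $(x,y)\mapsto(x,y/M)$ transforms $W$ into a white noise with intensity $h_M(x,y)=Mh(x,My)$, and

$$
\|h_M\|_2^{1/2}=M^{1/4}\|h\|_2^{1/2}.\tag{8}
$$

Since $R_1f/17\in\mathscr H$, Theorem 2.1 gives $\mathrm EW(S(R_1f_0))\lesssim\|h\|_2^{1/2}$.

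Now fix $s$, put $M=2^{s+4}$, and denote the transformed noise by $\widetilde W$. Use plates with $A=3$. For $T=T(I,Q)$, let $\mathscr H_T$ be the class of functions

$$
x\mapsto Q(x)+3\delta_I^2\,u\big((x-x_I)/\delta_I\big),\qquad x\in I,\ u\in\mathscr H.
$$

Their graphs lie in $T$.

Suppose that $I\in\mathscr J_s(f)$ and $Q=Q_I(f/M)$, and let $v$ be $R_sf/M$ or $R_{s+1}f/M$. The function $t\mapsto\delta_I^{-2}(v-Q)(x_I+\delta_It)$ has value and derivative in $[0,1)$ at $t=0$, and its second derivative is bounded by 1. It therefore belongs to $3\mathscr H$. In other words, the restriction of $v$ to $I$ belongs to $\mathscr H_T$.

For any plate $T$ with base $I$, consider those of the finitely many functions $R_sf/M$ and $R_{s+1}f/M$, $f\in\mathscr V_0$, whose restrictions belong to $\mathscr H_T$. Let $Z_T$ be the maximum of $\widetilde W_I(v)-\widetilde W_I(v')$ over pairs of them, or zero if there are none. The map

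$$
(t,y)\mapsto\big(x_I+\delta_It,\ Q(x_I+\delta_It)+3\delta_I^2y\big)
$$

takes $[0,1)\times[-1,1]$ onto $T$ and has Jacobian $3\delta_I^3$. The variable $Z_T$ depends only on the noise in $T$. Theorem 2.1 thus gives

$$
\mathrm EZ_T\lesssim|I|^{3/4}\Big(\int_Th_M^2\Big)^{1/4}.\tag{9}
$$

Let $\Omega_T=\{I\in\mathscr J_s(f_0),\ Q=Q_I(f_0/M)\}$ and $\xi_T=Z_T-\mathrm EZ_T$. For each fixed $f$, the functions $R_sf$ and $R_{s+1}f$ differ only on the intervals of $\mathscr J_s(f)$. The corresponding increment of $W$ is an almost surely convergent sum of independent terms, one for each interval. Consequently

$$
\Delta_s\le\sum_TZ_T1_{\Omega_T}\le\sum_T(\mathrm EZ_T)1_{\Omega_T}+\sum_T\xi_T^+1_{\Omega_T}.
$$

The plates for which $\Omega_T$ occurs have disjoint bases, of total length at most $2^{1-s}$. By (9) and Hölder's inequality, the first sum on the right is $\lesssim2^{-3s/4}\|h_M\|_2^{1/2}$.

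For the second sum, Gaussian concentration gives $\Pr(\xi_T>u\,h_M(T)^{1/2})\le e^{-u^2/2}$ [Adler and Taylor (2007), Theorem 2.1.1]. Theorem 1.1 applies with $r=1$ and $\lambda\le2^{1-s}$, and bounds the mean of this sum by the same quantity. By (8),

$$
\mathrm E\Delta_s\lesssim2^{-3s/4}\,2^{s/4}\|h\|_2^{1/2}=2^{-s/2}\|h\|_2^{1/2}.
$$

Summing over $s$ proves (7).

To pass to $\mathscr C$, it suffices to consider nonempty closed convex sets $C\subset[0,1]^2$. Write $C=C^1\cap\dots\cap C^4$. Here $C^i$ is the intersection of the supporting half-planes of $C$ whose outer normals make an angle of at most $\pi/4$ with the $i$th of the vectors $\pm e_1,\pm e_2$. After a rotation of the square, $C^i$ coincides there with the epigraph of a member of $\mathscr V$. By (7) and the symmetry of $W$, each of the four classes $\{C^i\}$ has $w\lesssim\|h\|_2^{1/2}$.

Since $h(C\triangle D)\le\sum_ih(C^i\triangle D^i)$, the increments of $W(C)$ have no larger variance than those of $\sum_iW^i(C^i)$, where the $W^i$ are independent copies of $W$. The Sudakov–Fernique inequality [Adler and Taylor (2007), Theorem 2.2.3] orders the expected maxima accordingly. □

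COROLLARY 3.2. *There is a universal $\kappa$ such that, for every density $p$ on $\mathbb R^2$, every convex body $K$, every Borel set $B\subset K$ and every $n$,*

$$
\mathrm E^*\|\mathbb G_n\|_{\mathscr C\cap B}\le\kappa\Big(|K|\int_Bp^2\Big)^{1/4}.
$$

*If the right side is finite, then $\mathscr C\cap B=\{C\cap B:C\in\mathscr C\}$ is $P$-Donsker. In particular, (1) holds, and $\mathscr C$ is Donsker for every square integrable density of bounded support.*

PROOF. Enclose $K$ in a rectangle of area at most $2|K|$, with one side parallel to a diameter of $K$. Map this rectangle affinely onto the unit square. The map preserves $\mathscr C$ and multiplies $\int_Bp^2$ by the area of the rectangle. The convex subsets of the square can be covered by $\exp O(\varepsilon^{-1/2})$ brackets of Lebesgue measure $\varepsilon$ [Bronshtein (1976)]. Apply Theorems 3.1 and A.2. □

We recall the partition theorem of van der Vaart (1996, Theorem 1.1). Let $\mathscr F$ have an integrable envelope, and let $\mathscr F_j$ be its restrictions to the sets of a countable measurable partition. If every $\mathscr F_j$ is Donsker and $\sum_j\sup_n\mathrm E^*\|\mathbb G_n\|_{\mathscr F_j}<\infty$, then $\mathscr F$ is Donsker.

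COROLLARY 3.3. *Let $\mathbb R^2=\bigcup_j\mathscr X_j$ be a Borel partition, with $\mathscr X_j$ contained in a convex body $K_j$. Then $\mathscr C$ is $P$-Donsker if*

$$
\sum_j\Big(|K_j|\int_{\mathscr X_j}p^2\Big)^{1/4}<\infty.
$$

*In particular, it suffices that $\sum_j\|p1_{\mathscr X_j}\|_2^{1/2}<\infty$ for a partition into congruent squares, or that $\int(1+\|z\|)^{2+\delta}p^2(z)\,dz<\infty$ for some $\delta>0$.*

PROOF. Combine Corollary 3.2 with the partition theorem. For the last condition use the unit disc and the annuli $2^{j-1}<\|z\|\le2^j$. The terms of the series are then $O(2^{-j\delta/4})$. □

**4. Necessity.** Call disjoint sets $B_i$ *free* for a class $\mathscr G$ if there is a set $C_0$, either containing all $B_i$ or disjoint from all of them, such that $C_0\triangle\bigcup_{i\in F}B_i$ belongs to $\mathscr G$ up to a null set for every finite $F$. Choosing $F$ according to the signs of the variables $W(B_i)$ gives

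$$
w(\mathscr G,p)\ge(2\pi)^{-1/2}\sum_iP(B_i)^{1/2}.\tag{10}
$$

This is the mechanism of the Borisov–Durst theorem; see Dudley (1984, Theorem 6.3.1) and van der Vaart (1996, Lemma 2.2). Since $\mathbb G(C)=W(C)-P(C)W(\mathbb R^d)$ is a Brownian bridge, a pre-Gaussian class has $w(\mathscr G,p)<\infty$.

In this section and the next, $(\mathscr G,K)$ is one of the following pairs:

- $\mathscr G=\mathscr S$ and $K=[0,1)^m\times[-1,1]$, with $\alpha>m$ and $q=\alpha/(\alpha-m)$;
- $\mathscr G=\mathscr C$ and $K$ a planar convex body, scaled to have area 1, with $q=2$ and $\theta=1/3$.

A *rearrangement* of a function on $K$ is a function on $K$ with the same distribution under Lebesgue measure.

THEOREM 4.1. *Every probability density $p$ on $K$ has a rearrangement $\tilde p$ with $w(\mathscr G,\tilde p)\gtrsim\|p\|_q^{1/2}$, whether or not the right side is finite. Consequently the following are equivalent:*

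(a) $p\in L_q$;

(b) *$\mathscr G$ is Donsker for every rearrangement of $p$;*

(c) *$\mathscr G$ is pre-Gaussian for every rearrangement of $p$.*

PROOF. We first show that there is $c>0$ with the following property: for any countable family $v_i>0$ with $\sum v_i^\theta\le c$, there are free sets $B_i\subset K$ with $|B_i|\ge v_i$.

For $\mathscr C$, John's theorem lets us assume, after an area preserving affine map, that $K$ contains a disc $C_0$ of universal radius. Choose disjoint arcs of its boundary whose lengths are a large fixed multiple of $v_i^{1/3}$. Let the $B_i$ be the segments cut off by their chords.

For $\mathscr S$, choose dyadic cubes $I_i$ whose volumes are within a factor $2^m$ of a large fixed multiple of $v_i^\theta$. If $c$ is small, their total volume is at most 1, so they can be placed disjointly in order of decreasing size. Let $B_i$ be the region between zero and $\delta_{I_i}^\alpha\phi((x-x_{I_i})/\delta_{I_i})$, where $\phi\ge0$ is a fixed nonzero smooth function supported in $(0,1)^m$. If $\phi$ is small enough, every finite sum of these bumps is in $\mathscr H$, and we take $C_0=S(0)$.

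Fix $j_0\ge0$ with $\sum_{j\ge j_0}2^{-j\theta}\le c/2$. For $j\ge j_0$ put

$$
F_j=\{2^j<p\le2^{j+1}\},\qquad\mu_j=|F_j|\le2^{-j},\qquad b_j=2^{jq}\mu_j,
$$

and omit the indices with $\mu_j=0$. There are $\ell_j>0$ with $\sum\ell_j\le c/2$ and

$$
\sum_j\ell_j^\gamma b_j^{1/(2q)}=(c/2)^\gamma\Big(\sum_jb_j\Big)^{1/(2q)}.
$$

Indeed, if $\sum b_j<\infty$, take $\ell_j$ proportional to $b_j$. Otherwise take it proportional to $b_j(\sum_{i\le j}b_i)^{-1/\gamma}$. By the Abel–Dini theorem this sequence is summable and the left side diverges.

Let $N_j$ be the least positive integer with $N_j^{1-\theta}\mu_j^\theta\ge\ell_j$. Then

$$
\sum_jN_j(\mu_j/N_j)^\theta\le\sum_j(\ell_j+\mu_j^\theta)\le c.
$$

So there is a free family containing, for each $j$, a group of $N_j$ sets of measure at least $\mu_j/N_j$. Inside each of these sets choose a subset of measure exactly $\mu_j/N_j$. On the union of the $j$th group of subsets, give $\tilde p$ the distribution that $p$ has on $F_j$. On the rest of $K$, give it the distribution of $p$ on $K\setminus\bigcup F_j$. By (10),

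$$
w(\mathscr G,\tilde p)\gtrsim\sum_j(N_j2^j\mu_j)^{1/2}=\sum_j(N_j^{1-\theta}\mu_j^\theta)^\gamma b_j^{1/(2q)}\gtrsim\Big(\int_{p>2^{j_0}}p^q\Big)^{1/(2q)}.
$$

The remaining part of $\int p^q$ is at most $2^{j_0(q-1)}$. Also $w(\mathscr G,\tilde p)\ge(2\pi)^{-1/2}$, because $\mathscr G$ contains sets of probability 0 and 1. This proves the lower bound, and hence that (c) implies (a).

Corollaries 2.2 and 3.2 show that (a) implies (b). Trivially (b) implies (c). □

For $\mathscr C$ and the density $\tilde p$, finite-dimensional convergence gives $\liminf_n\mathrm E^*\|\mathbb G_n\|_{\mathscr C}\ge w(\mathscr C,\tilde p)-1$. A half-plane of probability $1/2$ bounds the same limit below by a universal positive constant. Together with affine invariance, this proves the sharpness of (1) stated in Section 1.

The number $\delta$ in Corollary 3.3 cannot be zero. Let $\phi$ on $[2,\infty)$ satisfy $\phi(2)=\phi'(2)=0$ and $\phi''=j^{-2}2^{-j}$ on $[2^j,2^{j+1})$ for $j\ge1$. Then $\phi'$ is bounded. Divide the $j$th interval into $4^j$ equal parts. Over each part, the region between the graph and its chord has area $j^{-2}16^{-j}/12$. These regions are free for $\mathscr C$, with $C_0$ the epigraph of $\phi$. For the uniform density on their union,

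$$
\int(1+\|z\|)^2p^2\asymp\sum_jj^{-2}<\infty,
$$

whereas the series in (10) is a multiple of $\sum_jj^{-1}$.

Finally, we show that the entropy integral can diverge under the conditions of Corollary 3.2. For $j\ge3$ let $D_j$ be the disc of radius $1-2^{-j}$ about the origin. Let $F_j$ be the union of the $2^j$ segments of $D_j$ that lie outside an inscribed regular $2^j$-gon. The sets $F_j$ are disjoint and $|F_j|\asymp4^{-j}$. Thus the density $p$ proportional to $\sum_jj^{-1}2^j1_{F_j}$ is square integrable.

Deleting any collection of these segments from $D_j$ leaves a convex set, and each segment has probability $\asymp j^{-1}4^{-j}$. By the Varshamov–Gilbert bound, there are $\exp(c2^j)$ collections, with $c>0$ universal, of which any two differ in at least $2^j/8$ segments. Hence the covering numbers satisfy $\log N(\varepsilon_j,\mathscr C,L_2(P))\gtrsim2^j$, where $\varepsilon_j$ is a small multiple of $j^{-1/2}2^{-j/2}$. It follows that

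$$
\int_0^1\sqrt{\log N(\varepsilon,\mathscr C,L_2(P))}\,d\varepsilon\gtrsim\sum_jj^{-1/2}=\infty.
$$

**5. Unbounded weights.** The singularity can also be placed in the functions rather than in the density. Let $g\mathscr G=\{g1_C:C\in\mathscr G\}$. This class arises when a single sample is used to estimate the integrals of $g$ over all sets in $\mathscr G$.

COROLLARY 5.1. *Let $(\mathscr G,K)$ be as in Section 4. If $P$ is concentrated on $K$ with bounded density and $P|g|^{2q}<\infty$, then $g\mathscr G$ is $P$-Donsker. If $P$ is uniform on $K$ and $0\le g\in L_2(K)\setminus L_{2q}(K)$, then $\tilde g\mathscr G$ fails to be pre-Gaussian for some rearrangement $\tilde g$ of $g$.*

PROOF. The first assertion follows from Theorem A.2(ii). For the second, note that the isonormal process of $L_2(P)$, evaluated at $g1_C$, has the law of $W_{g^2p}(C)$. Apply Theorem 4.1 to the density proportional to $g^2$. □

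Thus for planar convex sets the critical moment of the weight is the fourth.

## APPENDIX

Here we transfer the Gaussian bounds to the empirical process. Brackets are used at a single scale, and the larger scales are handled by two theorems from Talagrand (2014). For a finite semimetric space $(F,\rho)$ and $i=1,2$, put

$$
\gamma_i(F,\rho)=\inf\sup_{f\in F}\sum_{j\ge0}2^{j/i}\operatorname{diam}_\rho A_j(f).
$$

The infimum runs over refining sequences of partitions that start with $\{F\}$ and have at most $2^{2^j}$ cells at stage $j$, and $A_j(f)$ is the cell containing $f$.

Talagrand's Theorem 2.4.1 states that, for the canonical semimetric of a centered Gaussian process, $\gamma_2$ is at most a universal multiple of the expected maximum. His Theorem 2.2.23 concerns centered processes with

$$
\Pr(|X_f-X_{f'}|\ge u)\le2\exp\Big(-\min\Big\{\frac{u^2}{\rho_2(f,f')^2},\frac u{\rho_1(f,f')}\Big\}\Big).
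$$

It states that $\mathrm E\max_{f,f'}|X_f-X_{f'}|$ is at most a universal multiple of $\gamma_2(F,\rho_2)+\gamma_1(F,\rho_1)$.

LEMMA A.1. *Let $|g|\le M$. Suppose that a class $\mathscr G$ of Borel sets is covered by at most $e^t$ brackets $[C_i^-,C_i^+]$, where $t\ge1$ and $P|g|1_{C_i^+\setminus C_i^-}\le\varepsilon$. Then, up to a universal constant,*

$$
\mathrm E^*\|\mathbb G_n\|_{g\mathscr G}\lesssim w(\mathscr G,g^2p)+(Pg^2)^{1/2}+\frac{Mt}{\sqrt n}+\sqrt n\,\varepsilon.
$$

PROOF. Discard the brackets that contain no member of $\mathscr G$, and choose $C_i\in\mathscr G$ in each of the others. Let $F=\{g1_{C_i}\}$. By Bernstein's inequality, $\mathbb G_n$ satisfies the displayed tail bound on $F$, with $\rho_2$ a multiple of the $L_2(P)$-distance and $\rho_1$ a multiple of $n^{-1/2}$ times the uniform distance.

We have $\gamma_2(F,\rho_2)\lesssim w(\mathscr G,g^2p)$. Splitting $F$ into singletons as soon as $2^{2^j}\ge e^t$ gives $\gamma_1(F,\rho_1)\lesssim Mt/\sqrt n$. Also $\mathrm E|\mathbb G_nf|\le(Pg^2)^{1/2}$ for any single $f\in F$. Hence $\mathrm E\|\mathbb G_n\|_F$ satisfies the asserted bound.

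Put $\phi_i=|g|1_{C_i^+\setminus C_i^-}$. If $C$ is in the $i$th bracket, then

$$
|\mathbb G_n(g1_C-g1_{C_i})|\le\sqrt n(\mathbb P_n+P)\phi_i\le|\mathbb G_n\phi_i|+2\sqrt n\,\varepsilon.
$$

The Bernstein maximal inequality [van der Vaart (1996), Lemma A.1] gives $\mathrm E\max_i|\mathbb G_n\phi_i|\lesssim Mt/\sqrt n+\sqrt{M\varepsilon t}$. The last term is at most $Mt/\sqrt n+\sqrt n\,\varepsilon$. □

THEOREM A.2. *Let $1<q<\infty$ and let $\mathscr G$ be a class of Borel subsets of a bounded Borel set $K$. Suppose that, for a constant $c_1\ge1$:*

- *$w(\mathscr G,h)\le c_1\|h\|_q^{1/2}$ whenever $0\le h\in L_q(K)$;*
- *for every $t\ge1$, the class $\mathscr G$ is covered by at most $e^{c_1t}$ brackets in $K$ with $|C^+\setminus C^-|\le t^{-q/(q-1)}$.*

*Then the following hold for every $n$, with constants depending on $q$, $c_1$ and $|K|$.*

(i) *For Borel $B\subset K$, we have $\mathrm E^*\|\mathbb G_n\|_{\mathscr G\cap B}\lesssim\|p1_B\|_q^{1/2}$.*

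(ii) *If $p\le b$ on $K$, then $\mathrm E^*\|\mathbb G_n\|_{g\mathscr G}\lesssim(P|g|^{2q})^{1/(2q)}$, where the constant also depends on $b$.*

*In each case the class is $P$-Donsker when the right side is finite.*

PROOF. (i) Let $\sigma=\|p1_B\|_q<\infty$, so that $P(B)\lesssim\sigma$. If $n\sigma<1$, the trivial bound $2\sqrt nP(B)$ is $\lesssim\sqrt\sigma$. Otherwise take $t=\sqrt{n\sigma}$. Hölder's inequality gives $P(B\cap C^+\setminus C^-)\le\sigma/t$ for each bracket. With $g=1_B$, all four terms in Lemma A.1 are then $\lesssim\sqrt\sigma$.

(ii) Normalize so that $P|g|^{2q}=1$. Put $M=n^{1/(4q-2)}$ and $t=n^{(q-1)/(2q-1)}$, so that $Mt=\sqrt n$. The part $g1\{|g|>M\}$ contributes at most

$$
2\sqrt n\,P|g|1\{|g|>M\}\le2\sqrt n\,M^{1-2q}=2.
$$

Apply Lemma A.1 to the remaining part. We have $\|g^2p1_K\|_q^q\le b^{q-1}$ and $Pg^2\le1$. Each bracket satisfies

$$
P|g|1_{C^+\setminus C^-}\le P(C^+\setminus C^-)^{1-1/(2q)}\lesssim t^{-(2q-1)/(2q-2)}=n^{-1/2}.
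$$

So all four terms are bounded by constants.

For the Donsker property, partition the space into the sets $\mathscr X_j=\{M_{j-1}\le p<M_j\}$ in case (i), and $\mathscr X_j=\{M_{j-1}\le|g|<M_j\}$ in case (ii). Choose $0=M_0<M_1<\cdots$ tending to infinity so fast that the bounds just proved, applied to $B\cap\mathscr X_j$ or to $g1_{\mathscr X_j}$, are summable.

The class restricted to each $\mathscr X_j$ has $L_2(P)$ bracketing entropy $O(\varepsilon^{-2(1-1/q)})$. The exponent is less than 2, so this class is Donsker by the theorem of Ossiander (1987). The partition theorem recalled in Section 3 completes the proof. □
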